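# On uniform convergence in mixed integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Del Pia and Weismantel proved that finitely many rounds of the integral lattice-free closure turn a rational polyhedron $P$ with $m$ integer variables into its mixed integer hull $P_I$. We prove that the number of rounds is bounded in terms of $P_I$ alone. Namely, $O(m^84^m+m^{10}\log\Delta)$ rounds suffice, where $\Delta$ bounds the integer coordinates of the points and rays that generate $P_I$. The Chvátal and split closures admit no bound in terms of the hull. If the integer variables are bounded on $P$, all but the last $m-1$ rounds can be split rounds, and the number $m-1$ is best possible. If they lie in $[0,D]$, then $O(m^6\log(2mD))$ rounds suffice. No bound depending on $m$ alone exists, already for $m=2$.

**Keywords** Cutting planes · Lattice-free polyhedra · Mixed integer programming · Reverse rank · Split cuts

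**Mathematics Subject Classification** 90C10 · 90C11 · 52C07

## 1 Introduction

A basic question about a family of cutting planes is whether it produces the convex hull of the feasible solutions, and after how many rounds. For rational pure integer programs, Chvátal [4] and Schrijver [17] showed that finitely many rounds of Gomory cuts are enough. Mixed integer programs require stronger cuts, which we recall first.

Let $P\subseteq\mathbb R^{m+n}$ be a rational polyhedron, with $m\ge1$ and $n\ge 0$. We write its points as $(x,y)$, and call a point *$x$-integral* if $x\in\mathbb Z^m$. The convex hull $P_I$ of the $x$-integral points of $P$ is a rational polyhedron. If it is nonempty, it has the same recession cone as $P$ [13].

In this paper a *lattice-free* polyhedron is a full-dimensional polyhedron $L\subseteq\mathbb R^m$ with no integer point in its interior. It is *integral* if it is the convex hull of its integer points. A *split* is a set $\{x:\beta\le bx\le\beta+1\}$ with $b\in\mathbb Z^m\setminus\{0\}$ and $\beta\in\mathbb Z$. Put
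$$P[L]:=\{(x,y)\in P: x\notin\operatorname{int}L\}.$$
The *split closure* $\mathcal S(P)$ is the intersection of the sets $\operatorname{cl}\operatorname{conv}P[L]$ over all splits $L$. The *integral lattice-free closure* $\mathcal L(P)$ is their intersection over all integral lattice-free polyhedra $L$. Both operators are monotone, and $P_I\subseteq\mathcal L(P)\subseteq\mathcal S(P)\subseteq P$.

Cook, Kannan and Schrijver [8] proved that $\mathcal S(P)$ is a rational polyhedron, and that the iterates $\mathcal S^k(P)$ may never reach $P_I$. Del Pia and Weismantel [11] obtained finite convergence with $\mathcal L$.

**Theorem 1** ([11]) *For every rational polyhedron $P$, the set $\mathcal L(P)$ is a rational polyhedron, and $\mathcal L^k(P)=P_I$ for some $k\in\mathbb N$.*

The proof goes through Hausdorff convergence and gives no estimate of $k$. Del Pia [10] later characterized the inequalities of finite rank for any family of lattice-free polyhedra containing the splits. Dash et al. [9] showed that each facet of $P_I$ can be obtained in one step from disjunctions of another kind, the multi-branch splits. For pure integer programs, Bhardwaj and Narayanan [3] recently bounded the split rank by a polynomial in the encoding length of $P$.

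One may also ask whether the number of rounds depends on the formulation $P$, or only on the feasible set. If $n=0$ and $P_I=\emptyset$, the Chvátal rank is bounded in terms of $m$ [7]. In general, however, polyhedra with the same integer hull can have arbitrarily large Chvátal rank and split rank. An example is given by the polytopes
$$\operatorname{conv}\{(0,0,0),(2,0,0),(0,2,0),(1/2,1/2,t)\},\qquad t\in\mathbb N .$$
Conforti et al. [5, 6] characterized the hulls for which this happens.

Our main result is that this never happens for $\mathcal L$, with or without continuous variables. Let $\Delta(P_I)$ be the least positive integer $\Delta$ such that
$$P_I=\operatorname{conv}V+\operatorname{cone}E \tag{1}$$
for finite sets $V,E$ of rational vectors whose $x$-parts lie in $\mathbb Z^m\cap[-\Delta,\Delta]^m$. We set $\Delta(\emptyset)=1$. In Sect. 3 we prove that every rational polyhedron satisfies $\mathcal L^k(P)=P_I$ with
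$$k=O\big(m^84^m+m^{10}\log\Delta(P_I)\big).$$
The bound does not involve the inequalities defining $P$, the number $n$, or the continuous coordinates of $P_I$. An example shows that the dependence on $\Delta$ cannot be removed. We do not claim that the terms $4^m$ and $\log\Delta$ are optimal.

More is true if the integer variables are bounded on $P$. Then $P_I=\mathcal L^{m-1}(\mathcal S^t(P))$, where $t$ depends only on $m$ and on the number of feasible values of $x$. In Sect. 2 we show that $t=O(m^6\log(2mD))$ is enough if $x\in[0,D]^m$ on $P$. We also show there that $m-1$ applications of $\mathcal L$ can be necessary, however many split rounds are inserted.

Several ideas come from earlier work. Tilting an inequality by the facets of a lattice-free polyhedron, and projecting along recession directions, are taken from [11]. Induction on faces is used as in [5, 7]. Lemma 2 adapts the iterated Diophantine approximation of Frank and Tardos [12]. Lemma 3 combines a barrier function with Banaszczyk's transference theorem, as is done in [3]. There the estimate depends on the number and size of the constraints, whereas Lemma 2 and the universal barrier remove this dependence.

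We denote by $P_x$ the projection of $P$ onto the $x$-space, and by $r_x$ the $x$-part of a vector $r$. An affine function is *integral* if all its coefficients, including the constant term, are integers. The constants in $O(\cdot)$ are absolute.

## 2 Convergence in a box

In this section $D$ is a positive integer, $X:=[0,D]^m$, and
$$B:=2mD,\qquad \rho:=B^{5m^2},\qquad U:=B^{2m},\qquad R:=B^2\rho U .$$

We follow one inequality at a time, recording its violation as a function of $x$. Call $\varphi:\mathbb R^m\to\mathbb R\cup\{-\infty\}$ *admissible* if its hypograph is a polyhedron (not necessarily rational), $\varphi=-\infty$ outside $X$, and $\varphi\le0$ on $\mathbb Z^m$.

For a closed concave function $\varphi$, let $\mathcal S\varphi$ be the pointwise infimum of all affine functions $\ell$ such that $\varphi\le\ell$ outside the interior of some split. Define $\mathcal L\varphi$ likewise with integral lattice-free polyhedra. Both functions are closed and concave, and $\mathcal L\varphi\le\mathcal S\varphi\le\varphi$, with equality on $\mathbb Z^m$. The two operators are monotone. They commute with positive scaling and with the addition of an affine function.

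**Observation 1** *Let $P$ be a rational polyhedron with $P_x\subseteq X$. Let $cx+dy\le\gamma$ be valid for $P_I$, with $cx+dy$ bounded above on $P$. Then*
$$\varphi_P(x):=\sup\{cx+dy-\gamma:(x,y)\in P\}$$
*is admissible, $\varphi_{\mathcal S(P)}\le\mathcal S\varphi_P$, and $\varphi_{\mathcal L(P)}\le\mathcal L\varphi_P$.*

*Proof* The hypograph of $\varphi_P$ is a projection of a polyhedron. If $\varphi_P\le\ell$ outside $\operatorname{int}L$, then $cx+dy-\gamma\le\ell(x)$ is valid for $P[L]$. □

We need three lemmas, whose proofs are postponed to Sect. 4. The first says that a few split rounds make the slope at each integer point bounded, however large it was initially.

**Lemma 2** *Let $\varphi\le h$ be admissible, with $h>0$, and let $z\in X\cap\mathbb Z^m$. There is a vector $g$ with $\|g\|_1\le\rho h$ such that $\mathcal S^{m+1}\varphi(x)\le g(x-z)$ for all $x$.*

**Lemma 3** *There is an absolute constant $C$ such that, if $\varphi\le h$ is admissible, $h>0$, and $0<\epsilon<1$, then $\mathcal S^k\varphi\le\epsilon h$ for all $k\ge Cm^3\log(\rho/\epsilon)$.*

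**Lemma 4** *Let $M\subseteq X$ be an integral polytope of dimension $j\ge0$, and let $z\in M\cap\mathbb Z^m$. There is a basis $w_1,\dots,w_m$ of $\mathbb Z^m$, with $\|w_i\|_\infty\le mD$ and $\operatorname{aff}M=z+\operatorname{lin}\{w_1,\dots,w_j\}$, such that:*

(i) *the integral affine functions $u_i$ defined by $x=z+\sum_iu_i(x)w_i$ satisfy $|u_i|\le U$ on $X$;*

(ii) *the cylinder $\hat M:=M+\operatorname{lin}\{w_{j+1},\dots,w_m\}$ is defined by inequalities $a(x)\ge0$, one for each facet of $M$ (none if $j=0$), where $a$ is integral affine and $|a|\le U$ on $X$.*

Let $T:=\max\{m+1,\lceil Cm^3\log(\rho R^3)\rceil\}$, so that $T=O(m^5\log B)$. By Lemma 3,
$$\mathcal S^T\varphi\le h/R^3\quad\text{whenever $\varphi\le h$ is admissible and $h>0$.}\tag{2}$$
This already settles the pure integer case.

**Lemma 5** *Every rational polytope $K\subseteq X$, with all variables integer, satisfies $\mathcal S^{T+1}(K)=K_I$.*

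*Proof* If $K_I=\emptyset$, apply Observation 1 and (2) to the inequality $0\le-1$. The resulting function equals $1$ on $\mathcal S^T(K)$ and is at most $R^{-3}$, so $\mathcal S^T(K)=\emptyset$.

Otherwise, by Lemma 4, $K_I$ is defined by inequalities $a\ge0$ with $a$ integral affine and $|a|\le U$ on $X$. By Observation 1 and (2), $a>-1$ on $\mathcal S^T(K)$. The split $\{-1\le a\le0\}$ then gives $a\ge0$. □

With continuous variables a small violation cannot be rounded away. Instead we use induction on the dimension of the set of integer points whose slack is comparable to the current violation.

**Lemma 6** *Let $-1\le j\le m$ and $t_j:=4(j+2)T$. Let $\varphi\le h$ be admissible, with $h>0$, and suppose that*
$$A:=\{z\in\mathbb Z^m:\varphi(z)>-Rh\}$$
*has affine dimension at most $j$. Then $\mathcal L^{\max\{j-1,0\}}\mathcal S^{t_j}\varphi\le0$.*

*Proof* The proof is by induction on $j$. If $j=-1$, then $A=\emptyset$, so $\varphi+Rh$ is admissible and at most $(R+1)h$. By (2), $\mathcal S^T\varphi\le0$.

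Let $j\ge0$. For $s\in[0,h]$ put
$$M_s:=\operatorname{conv}\{z\in\mathbb Z^m:\varphi(z)\ge-s\}\subseteq\operatorname{conv}A .$$
Call $s$ *solid* if $M_s$ has dimension $j$ and has an integer point in its relative interior. If there are solid values, there is a least one, and we call it $\theta$. Otherwise let $\theta:=h$.

**Claim 1** $\mathcal S^{T+1}\varphi\le U\theta$.

*Proof of Claim* This is clear if no value is solid. So let $z$ be an integer point in the relative interior of $M_\theta$, and apply Lemma 4 to $M_\theta$ and $z$. By Lemma 2,
$$\mathcal S^T\varphi\le\ell,\qquad\text{where }\ \ell(x):=g(x-z)=\sum_{i=1}^m(gw_i)u_i(x),\quad\|g\|_1\le\rho h .$$
Let $\ell_0:=\sum_{i\le j}(gw_i)u_i$.

Since $\ell\ge\varphi$ on $\mathbb Z^m$, we have $\ell\ge-\theta$ on $M_\theta$, and so $\ell_0\ge-\theta$ on $\hat M_\theta$. Each function $a$ of Lemma 4(ii) satisfies $a(z)\ge1$, and $a\le U$ on $X$. Hence $z-(x-z)/U\in\hat M_\theta$ for every $x\in X$. Evaluating $\ell_0$ at this point gives $\ell_0\le U\theta$ on $X$. It remains to show that $\mathcal S^{T+1}\varphi\le\ell_0$, which is clear if $j=m$.

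Let $i>j$ and $\mu:=(m-j)gw_i$. Replacing $w_i$ by $-w_i$ if necessary, we have $0\le\mu\le m^2D\rho h$. The function $u_i$ vanishes on $A$, because $A\subseteq\operatorname{aff}M_\theta$. Thus $\varphi+(Rh/U)u_i$ is admissible and at most $(R+1)h$, and (2) gives
$$\mathcal S^T\varphi\le h-(Rh/U)u_i .$$
Note that $Rh/U=B^2\rho h\ge h+\rho hD+\mu$. At the points of $X$ with $u_i\ge1$ we therefore have
$$\mathcal S^T\varphi\le-\rho hD-\mu u_i\le\ell-\mu u_i .$$
At the points with $u_i\le0$ we have $\mathcal S^T\varphi\le\ell\le\ell-\mu u_i$. Hence
$$\mathcal S^{T+1}\varphi\le\ell-(m-j)(gw_i)u_i .$$
The average of the right-hand sides over $i=j+1,\dots,m$ is $\ell_0$. ◇

If $\theta=0$ we are done. Otherwise let
$$\varphi':=\min\{\varphi,U\theta\},\qquad M:=M_{\theta/2},\qquad\lambda:=\theta/(4U).$$
The function $\varphi'$ is admissible, agrees with $\varphi$ on $\mathbb Z^m$, and is at least $\mathcal S^{T+1}\varphi$. Write $\mathcal O:=\mathcal L^{\max\{j-2,0\}}\mathcal S^{T+t_{j-1}}$.

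**Claim 2** *If $\psi\le2U\theta$ is admissible and $\{z\in\mathbb Z^m:\psi(z)>-\lambda\}$ has dimension at most $j-1$, then $\mathcal O\psi\le0$.*

*Proof of Claim* As $R\ge4U$, we have $\psi\le R^2\lambda$. By (2), $\mathcal S^T\psi\le\min\{\psi,\lambda/R\}$. The induction hypothesis applies to the latter function, with $\lambda/R$ in place of $h$. ◇

If $\dim M<j$, Claim 2 gives $\mathcal O\varphi'\le0$, and we are done. So let $\dim M=j$. Since $\theta/2$ is not solid, $M$ has no integer point in its relative interior. Thus $j\ge1$, and the cylinder $\hat M$ of Lemma 4 is an integral lattice-free polyhedron. For $j=1$ it is a split.

Let $a\ge0$ be one of the inequalities defining $\hat M$, and let $\psi:=\varphi'-\lambda a$. Then $\psi\le2U\theta$. An integer point $z\in X\setminus M$ satisfies
$$\psi(z)<-\theta/2+\theta/4\le-\lambda .$$
An integer point $z\in M$ satisfies $\psi(z)\le-\lambda a(z)$, where $a(z)$ is a nonnegative integer. So $\psi$ is admissible, and the integer points with $\psi>-\lambda$ lie in a facet of $M$. By Claim 2, $\mathcal O\varphi'\le\lambda a$.

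This holds for every $a$, so $\mathcal O\varphi'\le0$ outside $\operatorname{int}\hat M$. Hence $\mathcal L\mathcal O\varphi'\le0$, and $\mathcal S\mathcal O\varphi'\le0$ if $j=1$. In every case at most $t_{j-1}+2T+2\le t_j$ split rounds were used. □

The main result of this section follows.

**Theorem 2** *Let $P$ be a rational polyhedron with $P_x\subseteq[0,D]^m$. Then $\mathcal L^{m-1}(\mathcal S^t(P))=P_I$ for $t=4(m+2)T=O(m^6\log(2mD))$.*

*Proof* If $P_I\ne\emptyset$, consider any inequality valid for $P_I$. Its left-hand side is bounded above on $P$, since $P$ and $P_I$ have the same recession cone. If $P_I=\emptyset$, consider $0\le-1$. By Observation 1 and Lemma 6 with $j=m$, the inequality is valid for $\mathcal L^{m-1}(\mathcal S^t(P))$. □

We end this section by showing that $m-1$ cannot be lowered. The construction nests $m-1$ copies of the triangle example of [8].

**Theorem 3** *For every $m\ge2$ there is a rational polytope $P\subseteq\mathbb R^{m+1}$ such that every finite sequence of applications of $\mathcal S$ and $\mathcal L$ that turns $P$ into $P_I$ uses $\mathcal L$ at least $m-1$ times.*

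*Proof* Adding the linear hull of its recession cone to an integral lattice-free polyhedron gives a cylinder over an integral lattice-free polytope (see the proof of [11, Theorem 3]). In each dimension at least two, all but finitely many such polytopes, up to unimodular equivalence, have a lattice projection onto one of lower dimension [15, Theorem 1.2].

Hence there is an integer $\kappa\ge1$ with the following property. Every integral lattice-free polyhedron in $\mathbb R^m$ lies in a lattice-free polyhedron $L$ defined by inequalities $a\ge0$, where each $a$ is nonconstant, integral affine, and at most $\kappa$ on $L$. We call such an $L$ *narrow*. Splits are narrow.

Let $e_1,\dots,e_m$ be the unit vectors, let $G_2:=\operatorname{conv}\{0,2e_1,2e_2\}$, and for $3\le j\le m$ let
$$G_j:=\operatorname{conv}\Big(G_{j-1}\cup\{2e_j\}\cup\Big(e_{j-1}+e_j+\sum_{i\le j-2}[0,\kappa+1]e_i\Big)\Big).$$
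On $G_j$ we have $x\ge0$ and $x_{j-1}+x_j\le2$. Let $f:=(e_1+e_2)/2$ and
$$P:=\operatorname{conv}\big((G_m\times\{0\})\cup\{(f,1)\}\big).$$

**Claim 3** $P_I=G_m\times\{0\}$.

*Proof of Claim* We show by induction on $j$ that no point $z=yf+(1-y)g$, with $0<y\le1$ and $g\in G_j$, is integer. This is clear if $j=2$ or $y=1$. Otherwise suppose that $z$ is integer, and note that $z_{j-1}+z_j<2$.

If $z_j=0$, then $g\in G_{j-1}$, against the induction hypothesis. So $z_j=1$ and $z_{j-1}=0$. As $z_2>0$, this forces $j\ge4$ and $g\in\operatorname{conv}(G_{j-2}\cup\{2e_j\})$. Then $y\le1/2$ and $2(z-e_j)=2yf+(1-2y)g'$ for some $g'\in G_{j-2}$, again a contradiction. ◇

Fix $c_j\in\operatorname{relint}G_j$. Let $Z_j\subseteq\operatorname{relint}G_j$ consist of $c_j$ and the points $(\kappa v+c_j)/(\kappa+1)$, for the vertices $v$ of $G_j$. For $j\ge3$, fix also a point $p_j\in\operatorname{relint}G_{j-1}$ whose coordinate $j-1$ equals $1$.

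**Claim 4** *No split contains $Z_j$ in its interior. For $j\ge3$, no narrow polyhedron contains $Z_j\cup\{p_j\}$ in its interior.*

*Proof of Claim* Let $L$ be narrow with $Z_j\subseteq\operatorname{int}L$. For each defining function $a$ and each vertex $v$ of $G_j$ we have $\kappa a(v)>-a(c_j)\ge-\kappa$. Thus the integer $a(v)$ is nonnegative, and $G_j\subseteq L$.

Suppose that $L=\{0\le a\le1\}$ is a split. Since $0,2e_1,\dots,2e_j\in L$, the function $a$ does not depend on $x_1,\dots,x_j$. Then $a(c_j)=a(0)$ is an integer, a contradiction.

In general, $G_j\subseteq L$ implies that no defining function depends on $x_1,\dots,x_{j-2}$, because $G_j$ contains segments of length $\kappa+1$ in these directions. So $p_j\in\operatorname{int}L$ would give $e_{j-1}\in\operatorname{int}L$, a contradiction. ◇

Say that a polyhedron $P'$ with $P_I\subseteq P'\subseteq P$ is *raised over $G_j$* if it contains a point $(x,y)$ with $x\in G_j$ and $y>0$. By convexity, it then has points of positive height above all points of $\operatorname{relint}G_i$, for every $i\ge j$.

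Let $P'$ be raised over $G_{j-1}$, where $3\le j\le m$. There are $\delta,\alpha\in(0,1)$ such that every $p\in Z_j\cup\{p_j\}$ satisfies $(p,\delta)\in P'$ and $c_j\in\alpha p+(1-\alpha)G_j$. By Claim 4, for each integral lattice-free $L$, one of the points $(p,\delta)$ lies in $P'[L]$. Since $P_I\subseteq\operatorname{conv}P'[L]$, we get $(c_j,\alpha\delta)\in\operatorname{conv}P'[L]$. So $\mathcal L(P')$ is raised over $G_j$.

The same argument with $Z_j$ shows that $\mathcal S$ preserves being raised over $G_j$, for every $j\ge2$. As $P$ is raised over $G_2$, a sequence with at most $m-2$ applications of $\mathcal L$ ends with a polyhedron raised over $G_m$. By Claim 3 this is not $P_I$. □

## 3 Uniform convergence

The box in Theorem 2 must contain $P_x$, which can be arbitrarily large even when $P_I$ is fixed. In this section we remove the dependence on $P$. We use freely that both closures commute with affine unimodular transformations of $x$.

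**Observation 7** *Let $\pi(x,y)=(\pi_0(x),\pi_1(x,y))$ be a rational affine map such that $\pi_0$ maps $\mathbb Z^m$ onto $\mathbb Z^d$, with $d\ge1$. Regard $\pi(P)$ as having $d$ integer variables. Then $\pi(\mathcal S(P))\subseteq\mathcal S(\pi(P))$ and $\pi(\mathcal L(P))\subseteq\mathcal L(\pi(P))$.*

*Proof* If $L$ is a split, or an integral lattice-free polyhedron, then so is $\pi_0^{-1}(L)$. Moreover $\pi(P[\pi_0^{-1}(L)])=\pi(P)[L]$. □

**Observation 8** *Let $m\ge2$, let $P_x$ be bounded, and let $x_m\ge0$ be valid for $P$. Regard $F:=P\cap\{x_m=0\}$ as having $m-1$ integer variables. Then $\mathcal S(P)\cap\{x_m=0\}\subseteq\mathcal S(F)$ and $\mathcal L(P)\cap\{x_m=0\}\subseteq\mathcal L(F)$.*

*Proof* Let $L\subseteq\mathbb R^{m-1}$ be a split or an integral lattice-free polyhedron. As $P_x$ is bounded, $P[L\times\mathbb R]$ is a finite union of polyhedra with a common recession cone, so its convex hull is closed. A point of this hull with $x_m=0$ is a convex combination of points with $x_m=0$, and hence lies in $\operatorname{conv}F[L]$. □

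We also use two results from the geometry of numbers.

- *Flatness* [2, Sect. VII.8]. If a nonempty compact convex set in $\mathbb R^d$ has no integer point, then for some primitive $c\in\mathbb Z^d$ the function $cx$ varies on it by at most $d^{5/2}$.
- *Pikhurko's theorem* [16, Theorem 4]. Let $\sigma:=8m\cdot15^{2^{2m+1}}$ and $d\le m$. If an integral polytope $M\subseteq\mathbb R^d$ has an interior integer point, then it has one, $z$, such that $z-(x-z)/\sigma\in M$ for all $x\in M$.

**Theorem 4** *There is a function $t(m,N)=O\big(m^7(4^m+\log(N+1))\big)$ with the following property. If $P$ is a rational polyhedron such that $P_x$ is bounded and contains at most $N$ integer points, then*
$$\mathcal L^{m-1}(\mathcal S^{t(m,N)}(P))=P_I .$$

*Proof* We use induction on $m$, and assume $P\neq\emptyset$. Let
$$\omega:=(N+1)m^{5/2},\qquad W:=(1+\sigma)\omega,\qquad D:=\lceil2^mW\rceil+1,$$
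and let $T$ be as in Sect. 2 for this $D$. Then $T=O(m^5(4^m+\log(N+1)))$.

We construct rational polyhedra $P=P^0\supseteq P^1\supseteq\cdots$, changing the $x$-coordinates unimodularly along the way, such that:

(a) $\mathcal S^{d(T+1)}(P)\subseteq P^d$, and hence $(P^d)_I=P_I$;

(b) for $i\le d$, the coordinate $x_i$ varies by at most $2^{i-1}W$ on $P^d$;

(c) the projection $M^d$ of $P^d$ onto $(x_1,\dots,x_d)$ is an integral polytope, possibly empty.

We regard $M^0=\mathbb R^0$ as having an interior integer point.

**Claim 5** *If $d<m$ and $M^d$ has an interior integer point, then $P^{d+1}$ can be constructed.*

*Proof of Claim* Write $x=(x',x'')$ with $x'\in\mathbb R^d$, and choose $z\in M^d$ by Pikhurko's theorem. The fiber $\{x'':(z,x'')\in P^d_x\}$ has at most $N$ integer points, so it misses a coset of $(N+1)\mathbb Z^{m-d}$. By flatness applied to that coset, there is a primitive $c\in\mathbb Z^{m-d}$ such that $cx''$ varies by at most $\omega$ on the fiber.

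For $x'\in M^d$, let $f^+(x')$ and $f^-(x')$ be the maximum and minimum of $cx''$ on the fiber of $P^d_x$ over $x'$. Since $f^+$ is concave and $z$ is interior, there is an affine function $\ell\ge f^+$ with $\ell(z)=f^+(z)$. The function $\ell-f^-$ is concave and nonnegative on $M^d$, and it is at most $\omega$ at $z$. For each $x'\in M^d$ we can write $z=(x'+\sigma\bar x)/(1+\sigma)$ with $\bar x\in M^d$. Hence $\ell-f^-\le W$ on $M^d$, and $cx''-\ell(x')$ varies by at most $W$ on $P^d$.

Round the coefficients of the linear part of $\ell$ down to a vector $b\in\mathbb Z^d$. By (b), $cx''-bx'$ varies on $P^d$ by at most
$$W+\sum_{i\le d}2^{i-1}W=2^dW .$$
As $c$ is primitive, a unimodular transformation fixing $x'$ makes this function the coordinate $x_{d+1}$.

The projection $K$ of $P^d$ onto $(x_1,\dots,x_{d+1})$ now lies in an integer translate of $[0,D]^{d+1}$. Let
$$P^{d+1}:=\{(x,y)\in P^d:(x_1,\dots,x_{d+1})\in K_I\}.$$
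Then $M^{d+1}=K_I$. By Lemma 5 and Observation 7, $\mathcal S^{T+1}(P^d)\subseteq P^{d+1}$. ◇

If the construction reaches $d=m$, we finish by applying Theorem 2 to $P^m$. This always happens for $m=1$.

Otherwise it stops at some $1\le d<m$ where $M^d$ has no interior integer point. If $M^d=\emptyset$ we are done. If not, $M^d\setminus\operatorname{int}M^d$ is covered by finitely many rational supporting hyperplanes of $M^d$, each containing an integer point. Each of them defines a face of $P^d$. After a unimodular transformation, this face has $m-1$ integer variables, and its projection has at most $N$ integer points.

Let $P':=\mathcal L^{m-2}(\mathcal S^{t(m-1,N)}(P^d))$. By the induction hypothesis and Observation 8, every point of $P'$ on one of these faces lies in $P_I$. If $\dim M^d<d$, this gives $P'=P_I$. If $\dim M^d=d$, then $L:=M^d\times\mathbb R^{m-d}$ is integral and lattice-free, and $P'[L]\subseteq P_I$. Hence $\mathcal L(P')=P_I$.

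We can therefore take
$$t(m,N):=t(m-1,N)+m(T+1)+4(m+2)T,\qquad t(0,N):=0,$$
which has the stated order. □

We can now prove our main result.

**Theorem 5** *There is a function $k(m,\Delta)=O(m^84^m+m^{10}\log\Delta)$ such that every rational polyhedron $P\subseteq\mathbb R^{m+n}$ satisfies*
$$\mathcal L^{k(m,\Delta(P_I))}(P)=P_I .$$
*In particular, one number of rounds works for all rational polyhedra with the same mixed integer hull.*

*Proof* Let $\Delta:=\Delta(P_I)$, $N:=(2\,m!\,\Delta^m+1)^m$, and $k_0:=m-1+t(m,N)$. We show that $mk_0$ rounds suffice. This number has the stated order, since $\log(N+1)=O(m^2\log(2m\Delta))$.

First let $P_I=\emptyset\ne P$, and let $H$ be the linear hull of the recession cone of $P_x$. The set $P_x+H$ has no integer point, because adding large multiples of integral recession directions would move such a point into $P_x$. After a unimodular transformation, $H=\{0\}^d\times\mathbb R^{m-d}$ with $d\ge1$. The projection of $P$ onto $(x_1,\dots,x_d)$ is then a polytope without integer points. Theorem 4 and Observation 7 give $\mathcal L^{k_0}(P)=\emptyset$.

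From now on $P_I\neq\emptyset$, and $V,E$ are as in (1). For $J\subseteq E$ with linearly independent $x$-parts, let
$$P^J:=P+\operatorname{lin}J,\qquad Q^J:=P_I+\operatorname{lin}J .$$
Adding a large multiple of $\sum_{r\in J}r$ moves any $x$-integral point of $P^J$ to an $x$-integral point of $P$. It follows that $(P^J)_I=Q^J$. We prove by downward induction on $|J|$ that
$$\mathcal L^{(m-|J|)k_0}(P^J)=Q^J .$$
The case $J=\emptyset$ is the theorem. If $|J|=m$, every point of $P^J$ can be moved along $\operatorname{lin}J$ to an $x$-integral point, so $P^J=Q^J$.

Let $|J|<m$. Put $Q:=Q^J$, $H:=\operatorname{lin}\{r_x:r\in J\}$, and
$$P':=P^J\cap\bigcap_{r\in E,\ r_x\notin H}Q^{J\cup\{r\}},\qquad Q_0:=\operatorname{conv}V+\operatorname{cone}\{r\in E:r_x\in H\}+\operatorname{lin}J .$$
Then $Q_0\subseteq Q\subseteq P'$, and $Q_0$ is the convex hull of its $x$-integral points. By the induction hypothesis and monotonicity, $\mathcal L^{(m-|J|-1)k_0}(P^J)\subseteq P'$. It remains to show that $\mathcal L^{k_0}(P')\subseteq Q$.

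For $u\in Q$ and $w\in P'\setminus Q$, call the point of $[u,w]\cap Q$ closest to $w$ the *exit point* of $[u,w]$.

**Claim 6** *Every exit point lies in $Q_0$.*

*Proof of Claim* Suppose that the exit point $u'$ of $[u,w]$ is not in $Q_0$. Then $u'-\epsilon r\in Q$ for some $\epsilon>0$ and some $r\in E$ with $r_x\notin H$. Since $w\in Q^{J\cup\{r\}}$, we have $w+sr\in Q$ for some $s>0$. So $Q$ contains
$$\frac{s(u'-\epsilon r)+\epsilon(w+sr)}{s+\epsilon}=\frac{su'+\epsilon w}{s+\epsilon},$$
which contradicts the choice of $u'$. ◇

**Claim 7** *The set $K:=(P'\setminus Q)\cup Q_0$ is a rational polyhedron, and $\mathcal L^{k_0}(K)=K_I=Q_0$.*

*Proof of Claim* A segment joining two points of $K$ lies in $P'$. If it meets $Q$, it does so in a segment whose endpoints lie in $Q_0$, by Claim 6. So $K$ is convex.

Take a finite rational system defining $Q$. For each of its inequalities $\alpha p\le\gamma$ that is violated by some $w\in P'$, consider the polyhedron $\{p\in P':\alpha p\ge\gamma\}$. A point $u\in Q$ of this polyhedron is the exit point of $[u,w]$, so the polyhedron lies in $K$. These polyhedra and $Q_0$ cover $K$. Thus $K$ is a convex finite union of rational polyhedra, and hence a rational polyhedron.

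The $x$-integral points of $K$ lie in $K\cap Q=Q_0$. So $K_I=Q_0$, and $K$ has the same recession cone as $Q_0$.

Choose unimodular coordinates $x=(x',x'')$ in which $H=\{x'=0\}$. Then $\operatorname{lin}J$ consists of the vectors $(0,x'',Ax'')$, for some rational matrix $A$. It is the kernel of
$$\pi(x,y):=(x',\,y-Ax'').$$
The polyhedron $\pi(K)$ has bounded projection onto $x'$, and $\pi(K)_I=\pi(Q_0)$.

The integer points of this projection correspond to the cosets $z+H$, $z\in\mathbb Z^m$, that meet $(\operatorname{conv}V)_x$. To count them, return to the original coordinates and complete the vectors $r_x$, $r\in J$, to a basis of $\mathbb R^m$ by unit vectors. Replacing one of these unit vectors by $x$ and taking the determinant gives $m-|J|$ integral linear forms. Their common kernel is $H$, and on $(\operatorname{conv}V)_x$ their absolute values are at most $m!\,\Delta^m$. So there are at most $N$ such cosets.

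Theorem 4 and Observation 7 now give $\pi(\mathcal L^{k_0}(K))\subseteq\pi(Q_0)$. Since $Q_0+\operatorname{lin}J=Q_0$, the claim follows. ◇

**Claim 8** *$\mathcal L^i(P')\subseteq\mathcal L^i(K)\cup Q$ for every $i\in\mathbb N$.*

*Proof of Claim* This is clear for $i=0$. Assume it for $i$, and let $L$ be integral and lattice-free. Let $w\notin Q$ be a convex combination of points $w_s\in\mathcal L^i(P')[L]$. Those $w_s$ that are not in $Q$ lie in $\mathcal L^i(K)[L]$.

Replace each $w_s\in Q$ by the exit point of $[w_s,w]$. This multiplies $w_s-w$ by a positive scalar, so $w$ remains in the convex hull of the points. By Claims 6 and 7, the new points lie in $K_I\subseteq\operatorname{conv}\mathcal L^i(K)[L]$. Hence
$$\operatorname{conv}\mathcal L^i(P')[L]\subseteq\operatorname{conv}\mathcal L^i(K)[L]\ \cup\ Q .$$
Taking closures and intersecting over $L$ gives the statement for $i+1$. ◇

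Claims 7 and 8 give $\mathcal L^{k_0}(P')\subseteq Q$, which completes the induction. □

We conclude with an example showing that, for $m=2$ and $n=1$, the number of rounds can be $\Omega(\log\log\Delta)$. Fix $k\ge1$, and let
$$q:=2^{12\cdot4^k},\qquad\tau:=(\sqrt5-1)/2,\qquad v:=(1,\lceil\tau q\rceil/q).$$
Let $P\subseteq\mathbb R^{2+1}$ be the convex hull of the points
$$(0,0),\quad(qv,-q),\quad(-qv,-q),\quad(e_2,-1),\quad(e_2/q,1).$$
Then $\Delta(P_I)\le q$, and $P_I$ contains $(0,0)$, $(\pm v,-1)$ and $(e_2,-1)$.

Write $x=sv+te_2$. On $P$ we have $t\ge0$ and $y\le1+1/q-|s|-t$. Every nonzero integer point of $P_x$ has $|s|+t\ge1$, and $x=0$ forces $y\le0$. Hence $y\le1/q$ on $P_I$.

For $b\in\mathbb Z^2\setminus\{0\}$ we have $|b_1+b_2\tau|\,|b_1-b_2/\tau|=|b_1^2-b_1b_2-b_2^2|\ge1$. Thus $|b_1+b_2\tau|\ge1/(3\|b\|_\infty)$, and so
$$|bv|\ge1/(6\|b\|_\infty)\qquad\text{if }\|b\|_\infty^2\le q/6.\tag{3}$$

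**Claim 9** *Let $P'$ be a polyhedron with $P_I\subseteq P'\subseteq P$ that contains $(re_2,y)$, where $1/q\le r\le7^{-12}$ and $1/2\le y\le1$. Then $(r'e_2,\,y-6r')\in\mathcal L(P')$, where $r':=r^{1/4}$.*

*Proof of Claim* An integral lattice-free $L\subseteq\mathbb R^2$ lies in a split or in a unimodular copy of $\operatorname{conv}\{0,2e_1,2e_2\}$ (see [11, Sect. 3]). The origin is not interior to that set. Hence $\operatorname{int}L\subseteq\{\beta<bx<\beta+2\}$ for some $b\in\mathbb Z^2\setminus\{0\}$ and $\beta\ge0$.

We first find a point of $P'[L]$ of the form
$$p=(1-\mu)(re_2,y)+\mu(d,-1),\qquad d\in\{v,-v,e_2\},\quad\mu\in\{0,6r^{1/3}\}.$$
If $\|b\|_\infty\le r^{-1/3}$, then (3) gives $d=\pm v$ with $bd\le-r^{1/3}/6$, while $b(re_2)\le r^{2/3}$. So $bx\le0$ at $p$ for $\mu=6r^{1/3}$. If $\|b\|_\infty>r^{-1/3}$, then some $d\in\{v,e_2\}$ has $|bd|\ge\|b\|_\infty/2$, and hence $|b(d-re_2)|\ge\|b\|_\infty/3$. The two choices of $\mu$ then give values of $bx$ that differ by at least $2$, so one of them works.

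If $d=\pm v$, replace $p$ by $(p+\mu(-d,-1))/(1+\mu)$. In every case $\operatorname{conv}P'[L]$ contains a point $(te_2,y')$ with $0\le t\le7r^{1/3}\le r'$ and $y'\ge y-4\mu\ge y-4r'$. Moving from it towards $(e_2,-1)$ until $x=r'e_2$ lowers the height by at most $2r'$. Since also $(r'e_2,-r')\in P_I$, we get $(r'e_2,y-6r')\in\operatorname{conv}P'[L]$. ◇

Apply Claim 9 $k$ times, starting from $(e_2/q,1)$. The successive values of $r$ are at most $2^{-48}<7^{-12}$, and the total loss of height is at most $12\cdot2^{-12}$. So $\mathcal L^k(P)$ contains a point with $y\ge1/2$, and $\mathcal L^k(P)\neq P_I$.

## 4 Proofs of technical lemmas

*Proof of Lemma 2* By scaling we assume $h=1$. We begin with a rounding step. Let $\psi\le\varphi$ be closed and concave, let $c\in\mathbb Z^m$ and $e\in\mathbb R^m$, and let $1+mD\|e\|_\infty\le\mu\le\lambda$. Then
$$\psi(x)\le(\lambda c+e)(x-z)\ \text{ for all }x\quad\Longrightarrow\quad\mathcal S\psi(x)\le(\mu c+e)(x-z)\ \text{ for all }x.\tag{4}$$
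Indeed, where $c(x-z)\le0$, the new bound is at least the old one. Where $c(x-z)\ge1$ and $x\in X$, it is at least $\mu-mD\|e\|_\infty\ge1\ge\psi(x)$.

For $i=0,1,\dots$ we maintain a bound $\mathcal S^i\varphi(x)\le(\lambda c+e)(x-z)$ in which
$$c\in\mathbb Z^m,\qquad\|c\|_\infty\le B^{(m+2)i},\qquad\lambda\ge B\|e\|_\infty,$$
and $e$ has at most $m-i$ nonzero entries.

For $i=0$ take $c=0$, $\lambda=B\|e\|_\infty$, and any $e$ with $\varphi(x)\le e(x-z)$. If $\varphi(z)$ is finite, a supergradient of the polyhedral function $\varphi$ at $z$ will do, since $\varphi(z)\le0$. Otherwise separate $z$ from the compact domain of $\varphi$, so that $e(x-z)\ge1$ on that domain.

Given the bound for $i$, let $\eta:=\|e\|_\infty$. Suppose first that $\eta\le1$, which is the case at the latest for $i=m$. By (4), one more round gives the bound $g(x-z)$ with $g:=\min\{\lambda,B\}c+e$. As
$$\|g\|_1\le m\big(B^{(m+2)m+1}+1\big)\le\rho,$$
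we are done.

Now suppose that $\eta>1$. By (4), one round replaces $\lambda$ by $B\eta$. Dirichlet's approximation theorem gives an integer $1\le q\le B^m$ and a vector $s\in\mathbb Z^m$ with $\|qe/\eta-s\|_\infty\le1/B$. Put
$$\lambda':=\eta/q,\qquad c':=Bqc+s,\qquad e':=e-\lambda's .$$
Then $\lambda'c'+e'=B\eta c+e$ and $\lambda'\ge B\|e'\|_\infty$. Since $\|s\|_\infty\le q$, we have $\|c'\|_\infty\le B^{(m+2)(i+1)}$. Finally, $e'$ vanishes in every position where $e$ equals $0$ or $\pm\eta$, so it has fewer nonzero entries than $e$. This is the bound for $i+1$. □

The proof of Lemma 3 uses two known results.

- *Universal barrier* [14, Theorems 2.1.1 and 2.5.1]. There is $\nu=O(m)$, $\nu\ge1$, with the following property. Every nonempty bounded open convex set $\Omega\subseteq\mathbb R^m$ carries a smooth function $F$ that has positive definite Hessian and tends to $+\infty$ at the boundary. With $\|u\|_x^2:=u^\top F''(x)u$, it satisfies $(F'(x)u)^2\le\nu\|u\|_x^2$. Moreover, $\|u\|_x<1$ implies $x+u\in\Omega$ and $F''(x+u)\succeq(1-\|u\|_x)^2F''(x)$.
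- *Transference* ([1, Theorem 2.3], in the form of [3, Lemma 2]). If $x$ has distance at least $1$ from $\mathbb Z^m$ in a Euclidean norm, then the open ball of radius $1/(6m)$ around $x$ in that norm lies in a split.

*Proof of Lemma 3* Assume $h=1$, and let $\psi_0:=\mathcal S^{m+1}\varphi$. For $z\in X\cap\mathbb Z^m$, let $g_z$ be given by Lemma 2. The set
$$\Omega:=\{x\in(-1,D+1)^m:\ g_z(x-z)>0\text{ for all }z\in X\cap\mathbb Z^m\}$$
is bounded, open and convex, and it contains no integer point. Outside $\Omega$ we have $\psi_0\le0$, so we may assume $\Omega\ne\emptyset$.

Let $F$ be the barrier of $\Omega$, shifted so that its minimum is $F(x^0)=0$, and let $\Gamma:=\exp(-F/(2\nu))$. Then $0<\Gamma\le1$, and
$$\Gamma''=\Gamma\cdot\Big(\frac{(F')^\top F'}{4\nu^2}-\frac{F''}{2\nu}\Big)\preceq-\frac{\Gamma}{4\nu}F''.\tag{5}$$
In particular $\Gamma$ is concave.

**Claim 10** *$\psi_0\le2\rho B\,\Gamma$ on $\Omega$.*

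*Proof of Claim* Let $s:=\psi_0(x)>0$. Then $x\in X$, $s\le1$, and $g_z(x-z)\ge s$ for every $z$. So $x+u\in\Omega$ whenever $\|u\|_\infty<s/\rho$. Since $\|x-x^0\|_\infty<B$, we get $x+\alpha(x-x^0)\in\Omega$ for $\alpha:=s/(\rho B)$. Concavity gives $\Gamma(x)\ge\alpha/(1+\alpha)\ge\alpha/2$. ◇

Let $r:=1/(6m)$ and $\eta:=r^2/(64\nu)$.

**Claim 11** *If $\psi$ is closed and concave, $\gamma>0$, and $\psi\le\gamma\Gamma$ on $\Omega$, then $\mathcal S\psi\le(1-\eta)\gamma\Gamma$ on $\Omega$.*

*Proof of Claim* Fix $x\in\Omega$, and let $\|u\|_x\le r$. Then $F''(x+u)\succeq F''(x)/4$. Also $\Gamma(x+u)\ge\Gamma(x)/2$, because $x+2u\in\Omega$ and $\Gamma$ is concave and positive. By (5) and Taylor's formula,
$$\Gamma(x+u)\le\Gamma(x)+\Gamma'(x)u-\frac{\Gamma(x)}{64\nu}\|u\|_x^2 .$$
Hence the affine function
$$\ell(x+u):=\gamma\big((1-\eta)\Gamma(x)+\Gamma'(x)u\big)$$
is at least $\psi$ on the sphere $\|u\|_x=r$.

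If $\psi(x)\le\ell(x)$, there is nothing to prove. Otherwise the concave function $\psi-\ell$ is positive at the center of the sphere and nonpositive on the sphere. It is therefore nonpositive outside the open ball.

As $\Omega$ has no integer point, $x$ has distance at least $1$ from $\mathbb Z^m$ in the norm $\|\cdot\|_x$. By transference, the open ball lies in the interior of a split. Thus $\mathcal S\psi(x)\le\ell(x)$. ◇

By Claims 10 and 11, $\mathcal S^i\psi_0\le2\rho B(1-\eta)^i$ everywhere. The lemma follows, since $1/\eta=O(m^3)$ and $2B\le\rho$. □

*Proof of Lemma 4* Let $v_1,\dots,v_j$ be linearly independent differences of vertices of $M$. Complete them by unit vectors to a basis $v_1,\dots,v_m$ of $\mathbb R^m$. For each $i$, let $w_i$ be an integer point of $[0,1]v_1+\dots+[0,1]v_i$ with least positive coefficient of $v_i$. This standard construction yields a basis of $\mathbb Z^m$. It satisfies $\|w_i\|_\infty\le mD$ and $\operatorname{lin}\{w_1,\dots,w_j\}=\operatorname{lin}\{v_1,\dots,v_j\}$.

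By Cramer's rule, $u_i(x)$ is, up to sign, the determinant obtained from $(w_1,\dots,w_m)$ by replacing $w_i$ with $x-z$. For a facet of $M$ with affinely independent vertices $z^0,\dots,z^{j-1}$, take
$$a(x):=\pm\det(x-z^0,\ z^1-z^0,\dots,z^{j-1}-z^0,\ w_{j+1},\dots,w_m),$$
with the sign that makes $a\ge0$ on $M$. For $x\in X$, all entries of these determinants have absolute value at most $mD$. Hence the determinants have absolute value at most $m!\,(mD)^m\le U$. □
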